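# Convex Values or Strong Solutions: an Alternative for Natural Quasi Convex Set Optimization

Claude

*Autonomous unpublished manuscript*

We ask where a natural quasi cone-convex set-valued map can take nonconvex values. For the lower set less relation and a cone-upper continuous map with cone-closed values, we prove that every minimal solution has a cone-convex value or is a strong solution. On compact feasible sets, the same holds under strict quasi cone-convexlikeness and under a still weaker condition. With the same continuity and closedness assumptions, the natural quasi cone-convex maps on a segment are exactly those made of a decreasing piece, a reparametrized cone-convex piece and an increasing piece. In two variables such a reparametrization need not exist.

*Keywords:* Set optimization, natural quasi convexity, lower set less relation, convexlike map, strong solution, scalarization.

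*2020 Mathematics Subject Classification:* 49J53, 90C29, 26B25.

## 1. Introduction

Results on the solution sets of a set optimization problem usually need some convexity of the objective. For the lower set less relation, cone-convexity of the map forces all its values to be cone-convex. Natural quasi cone-convexity, studied by Tanaka [13] for vector functions and by Kuroiwa, Tanaka and Ha [10] for set-valued maps, does not.

Han, Wang and Huang [6] used the strict form of this property to obtain arcwise connected solution sets, and Han [5] treated approximate solutions. Jiménez [9] proved connectedness for cone-continuous maps with cone-compact values by means of the oriented distance. Chen and Han [3] obtained contractibility under strict quasi cone-convexlikeness, which is weaker than strict natural quasi cone-convexity.

Both [9] and [3] assume cone-convex values for the upper set less relation but not for the lower one, a difference that is pointed out after Lemma 3.4 in [9]. However, all the maps constructed in [9, Proposition 2.8] have cone-convex values. This suggests the following question: *where can such a map have a nonconvex value, and can this happen at a solution?*

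The closest results that we know concern maps whose values are convex from the outset. Semicontinuous natural quasi convex vector functions have convexlikeness properties [8, 13], and set-valued versions of this implication are considered in [10]. Ararat, Bilir and Mastrogiacomo [1], building on Debreu and Koopmans [4], showed that natural quasi convex conditional risk measures are convex under continuity and locality conditions. In one variable, a related criterion is that of Quah and Strulovici [12] for positive combinations of single crossing functions.

In this paper we answer the question for cone-upper continuous maps with cone-closed values. In Section 3 we show that a minimal solution with a nonconvex value is below every feasible point. Hence, as soon as a problem has two nonequivalent minimal values, all its minimal values are cone-convex. On compact sets we identify the exact condition for this alternative, which covers the assumptions of [9] and [3]. We deduce that, apart from one degenerate case, the weak minimal solutions considered there are described by a linear scalarization. In Section 4 we determine all the natural quasi cone-convex maps of this class on a segment, and we show that the description does not extend to two variables.

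## 2. Preliminaries

Let $X,Y$ be real normed spaces, $S\subset X$ a nonempty set and $K\subset Y$ a closed convex cone. For nonempty sets $A,B\subset Y$ we write
$$A\le_K^l B\iff B\subset A+K,\qquad A\ll_K^l B\iff B\subset A+\operatorname{int}K,$$
and $A\sim^l B$ if $A+K=B+K$. Whenever $\ll_K^l$ appears, we assume that $K$ is solid and $K\ne Y$.

A set $A$ is *$K$-closed* (resp., *$K$-convex*) if $A+K$ is closed (resp., convex). It is *$K$-compact* if each cover of $A$ by sets $U+K$, with $U$ open, has a finite subcover. Every $K$-compact set is $K$-closed [11, Chapter 1, Proposition 3.3].

**Throughout the paper, $F:S\rightrightarrows Y$ has nonempty $K$-closed values.** It is *$K$-upper continuous* ($K$-u.c.) if, for each $x_0\in S$ and each open set $U\supset F(x_0)$, one has $F(x)\subset U+K$ for all $x\in S$ near $x_0$.

**Definition 2.1.** [3, 9, 10] For $x,y,z\in S$ and $\lambda\in[0,1]$, consider the relation
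$$F(x)\le_K^l(1-\lambda)F(y)+\lambda F(z).\tag{1}$$
The map $F$ is said to be:

- (i) *$\le_K^l$-convex* if $S$ is convex and (1) holds whenever $x=(1-\lambda)y+\lambda z$;
- (ii) *natural quasi $\le_K^l$-convex* if $S$ is convex and, for all $y\ne z$ and all $x$ in the open segment $(y,z)$, (1) holds for some $\lambda$;
- (iii) *strictly natural quasi $\le_K^l$-convex* if (ii) holds with $\ll_K^l$ in (1);
- (iv) *$\le_K^l$-convexlike* if, for all $y,z$ and $\lambda$, (1) holds for some $x$;
- (v) *strictly quasi $\le_K^l$-convexlike* if, for all $y\ne z$, (1) holds with $\ll_K^l$ for some $x$ and some $\lambda$.

Clearly (iii) implies (ii) and (v). We consider the problem
$$\text{(SOP)}\qquad \le_K^l\text{-}\min F(x)\quad\text{subject to }x\in S.$$

**Definition 2.2.** A point $x_0\in S$ is

- (i) a *minimal solution*, written $x_0\in\operatorname{Min}_l(F,S)$, if $F(x)\le_K^lF(x_0)$ with $x\in S$ implies $F(x_0)\le_K^lF(x)$;
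- (ii) a *weak minimal solution*, written $x_0\in\operatorname{wMin}_l(F,S)$, if the same holds with $\ll_K^l$;
- (iii) a *strong solution* if $F(x_0)\le_K^lF(x)$ for all $x\in S$.

We put
$$A(x):=F(x)+K,\qquad A_\lambda(y,z):=(1-\lambda)A(y)+\lambda A(z).$$
Then (1) means $A_\lambda(y,z)\subset A(x)$. A point $x_0$ is minimal if and only if $A(x_0)$ is maximal for inclusion among the sets $A(x)$.

For $b\in Y$ we use the scalarization
$$g_b(x):=d(b,A(x)).$$
This is the positive part of the function $\mathbb D^{si}(F(x),\{b\})$ of [9], and it vanishes exactly when $b\in A(x)$. The only continuity that we need is the following.

**(U)** For every $b\in Y$, the function $g_b$ is lower semicontinuous on $S$.

**Lemma 2.3.**

- (i) *If $F$ is $K$-u.c., then* (U) *holds.*
- (ii) *Under* (U), *the set $\{x\in S:E\subset A(x)\}$ is closed in $S$ for every $E\subset Y$.*
- (iii) *If $A_\lambda(y,z)\subset A(x)$, then for all $b,c\in Y$*
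$$g_{(1-\lambda)b+\lambda c}(x)\le(1-\lambda)g_b(y)+\lambda g_c(z).\tag{2}$$

**Proof.** (i) Taking $U=\{y:d(y,F(x_0))<\varepsilon\}$, we get $g_b(x)\ge g_b(x_0)-\varepsilon$ near $x_0$.

(ii) This set is $\bigcap_{b\in E}\{g_b\le0\}$.

(iii) For $a\in A(y)$ and $a'\in A(z)$, the left-hand side is at most $(1-\lambda)\|b-a\|+\lambda\|c-a'\|$. Now take infima. $\square$

## 3. Convexity of the minimal values

In this section we work with the following condition.

**(Q)** For all $y,z\in\operatorname{Min}_l(F,S)$ with $F(y)\not\sim^lF(z)$, there exist $x\in S$ and $\lambda\in(0,1)$ satisfying (1).

The weight $\lambda$ may be arbitrarily close to $0$ or $1$, and a value is never combined with itself. So (Q) makes no direct demand on the shape of any value.

**Proposition 3.1.** *Condition* (Q) *holds in each of the following cases:*

- (i) *$F$ is natural quasi $\le_K^l$-convex and satisfies* (U);
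- (ii) *$F$ is strictly quasi $\le_K^l$-convexlike.*

**Proof.** Let $y,z$ be minimal solutions with $A(y)\ne A(z)$.

(i) Suppose that (1) never holds with $\lambda\in(0,1)$. Then the segment $[y,z]$ is covered by the closed sets $\{x:A(y)\subset A(x)\}$ and $\{x:A(z)\subset A(x)\}$. They contain $y$ and $z$, respectively, so they have a common point $x$. Minimality gives $A(y)=A(x)=A(z)$, a contradiction.

(ii) Take $x$ and $\lambda$ as in Definition 2.1(v). If $\lambda=0$, then $A(y)\subset\operatorname{int}A(x)$, and $A(x)=A(y)$ by minimality. Thus $A(y)$ is open and closed, so $A(y)=Y$. The minimality of $z$ then gives $A(z)=A(y)$, a contradiction. The case $\lambda=1$ is symmetric. $\square$

**Lemma 3.2.** *Assume that $S$ is compact and* (U) *holds.*

- (i) *Let $E\subset Y$. Suppose that for every finite set $E'\subset E$ and every $\varepsilon>0$ there is $x\in S$ with $g_b(x)\le\varepsilon$ for all $b\in E'$. Then $E\subset A(x)$ for some $x\in S$.*
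- (ii) *For every $x\in S$ there is $x'\in\operatorname{Min}_l(F,S)$ with $A(x)\subset A(x')$.*

**Proof.** The closed sets $\{g_b\le\varepsilon\}$, with $b\in E$ and $\varepsilon>0$, have the finite intersection property, which proves (i). By (i), the union of a chain of sets $A(x)$ is contained in some $A(x')$. Hence (ii) follows from Zorn's lemma. $\square$

The next lemma adapts the classical proof that a closed set is convex if it contains a point strictly between any two of its points. For nonconvex values this argument may leave a gap in the set of weights. However, a single value then covers both ends of the gap.

**Lemma 3.3.** *Assume that $S$ is compact and that* (U) *and* (Q) *hold. For all $y,z\in S$ and $\theta\in[0,1]$ there exist $x\in\operatorname{Min}_l(F,S)$ and $0\le t\le\theta\le t'\le1$ such that*
$$A_t(y,z)\cup A_{t'}(y,z)\subset A(x).\tag{3}$$

**Proof.** Let $T$ be the set of those $\tau\in[0,1]$ for which $A_\tau(y,z)$ is contained in some $A(x)$. It contains $0$ and $1$. It is closed by Lemma 3.2(i), because $(1-\tau)a+\tau a'$ depends continuously on $\tau$. Put
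$$t=\max\,(T\cap[0,\theta]),\qquad t'=\min\,(T\cap[\theta,1]).$$
By Lemma 3.2(ii), there are minimal solutions $x,x'$ with $A_t(y,z)\subset A(x)$ and $A_{t'}(y,z)\subset A(x')$. If $t=t'$ or $A(x)=A(x')$, then (3) holds.

Otherwise, (Q) gives $x''\in S$ and $\lambda\in(0,1)$ such that
$$A(x'')\supset A_\lambda(x,x')\supset A_{(1-\lambda)t+\lambda t'}(y,z).$$
So $T$ meets $(t,t')$, which is impossible. $\square$

**Theorem 3.4.** *Assume that $S$ is compact and that the $K$-closed valued map $F$ satisfies* (U) *and* (Q). *Then exactly one of the following statements holds:*

- (a) (SOP) *has a strong solution whose value is not $K$-convex;*
- (b) *$F(x)$ is $K$-convex for every $x\in\operatorname{Min}_l(F,S)$, and $F$ is $\le_K^l$-convexlike.*

**Proof.** Strong solutions are minimal, so (a) and (b) exclude each other. In Steps 1–3 we prove that a minimal solution $x_0$ which is not strong has a $K$-convex value. As $A(x_0)$ is closed, it suffices to fix $a,a'\in A(x_0)$ and show that $m:=(a+a')/2\in A(x_0)$.

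**Step 1.** *A trade-off function.* Since $x_0$ is not strong, there exist $x_1\in S$ and $c\in A(x_1)\setminus A(x_0)$. By minimality, no set $A(x)$ contains $A(x_0)\cup\{c\}$. Lemma 3.2(i) then gives a finite set $E_0\subset A(x_0)$ and $\varepsilon_0>0$ such that
$$\max_{b\in E_0\cup\{c\}}g_b(x)>\varepsilon_0,\qquad\forall x\in S.\tag{4}$$
Let $E$ be any finite set with $E_0\cup\{a,a'\}\subset E\subset A(x_0)$. Define
$$u(x):=\max_{b\in E}g_b(x),\qquad\varphi(p):=\min\{g_c(x):x\in S,\ u(x)\le p\},\quad p\ge0.$$
The minimum exists by (U) and compactness, since $u(x_0)=0$. The function $\varphi$ is nonincreasing. It is positive on $[0,\varepsilon_0]$ by (4), and it vanishes at $u(x_1)$.

It is also convex. Indeed, given $y,z$ and $\theta$, take $x,t,t'$ as in Lemma 3.3. By (2), the inequalities
$$u(x)\le(1-\tau)u(y)+\tau u(z),\qquad g_c(x)\le(1-\tau)g_c(y)+\tau g_c(z)\tag{5}$$
hold for $\tau=t$ and $\tau=t'$, and therefore for $\tau=\theta$. Choosing $y$ and $z$ as minimizers for two values of $p$ gives the convexity of $\varphi$.

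Consequently, there are arbitrarily small $p>0$ at which $\varphi$ is differentiable with $\varphi'(p)<0$.

**Step 2.** *The gap closes at such a point $p$.* For $h>0$, let $y$ and $z_h$ attain the minima defining $\varphi(p)$ and $\varphi(p+h)$. Apply Lemma 3.3 to $y$, $z_h$ and $\theta=1/2$, obtaining $x_h$ and $t_h\le1/2\le t_h'$.

We use the first inequality of (5) with $\tau=t_h$, and the second one with $\tau=t_h'$. The first gives $u(x_h)\le p+t_hh$, and hence
$$\varphi(p)+t_hh\,\varphi'(p)\le\varphi(p+t_hh)\le g_c(x_h)\le\varphi(p)+t_h'\big(\varphi(p+h)-\varphi(p)\big).$$
Subtracting $\varphi(p)$ and dividing by $h\varphi'(p)<0$, we get
$$\frac12\ge t_h\ge\frac12\cdot\frac{\varphi(p+h)-\varphi(p)}{h\,\varphi'(p)}.$$
Therefore $t_h\to1/2$ as $h\downarrow0$.

**Step 3.** *$m\in A(x_0)$.* Since $a,a'\in E$ and $A_{t_h}(y,z_h)\subset A(x_h)$, inequality (2) gives
$$\begin{aligned}g_m(x_h)&\le(1-t_h)g_a(y)+t_hg_{a'}(z_h)+|t_h-\tfrac12|\,\|a-a'\|\\&\le p+h+|t_h-\tfrac12|\,\|a-a'\|.\end{aligned}$$
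So, for small $h$, we have $g_b(x_h)\le2p$ for all $b\in E\cup\{m\}$. Here $p$ is arbitrarily small, and $E$ may contain any given finite subset of $A(x_0)$. By Lemma 3.2(i), some $A(x)$ contains $A(x_0)\cup\{m\}$. The minimality of $x_0$ gives $m\in A(x_0)$.

**Step 4.** *If* (a) *fails, then* (b) *holds.* In this case every minimal solution, strong or not, has a $K$-convex value. Thus the set $A(x)$ in (3) is convex. Each point of $A_\theta(y,z)$ lies on a segment joining a point of $A_t(y,z)$ to a point of $A_{t'}(y,z)$. Hence $A_\theta(y,z)\subset A(x)$, and $F$ is $\le_K^l$-convexlike. $\square$

Each of (a) and (b) implies (Q), so this condition cannot be weakened. By Proposition 3.1, the theorem applies under the assumptions of Theorems 3.9 and 3.10 in [9] (with $K$ closed) and of Theorem 3.1 in [3]. For natural quasi convex maps, compactness is not needed.

**Corollary 3.5.** *Assume that $S$ is convex and that $F$ is natural quasi $\le_K^l$-convex and satisfies* (U). *Then every minimal solution whose value is not $K$-convex is a strong solution.*

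**Proof.** Let $x_0$ be such a solution and let $y\in S$. On the compact set $[x_0,y]$, the point $x_0$ is still minimal, so statement (b) of Theorem 3.4 fails there. Hence some $x\in[x_0,y]$ satisfies $A(x)\supset A(x_0)\cup A(y)$. By minimality, $A(x_0)=A(x)\supset A(y)$. $\square$

**Example 3.6.** Let $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $S=[0,1]$ and $E=\{(0,1),(1,0)\}$.

(i) *Case* (a) *occurs.* The map $F(t)=(t,t)+E$ is continuous and strictly natural quasi $\le_K^l$-convex, and $0$ is a strong solution.

(ii) *Condition* (U) *cannot be omitted in Corollary 3.5.* Let $F(0)=E$, $F(1)=E+(2,-2)$ and $F(t)=\frac12F(0)+\frac12F(1)$ for $0<t<1$. This map is natural quasi $\le_K^l$-convex. Its three values are pairwise incomparable, and none is $K$-convex.

(iii) *Convex level sets are not enough, and the upper relation behaves differently.* Let $F(t)=\{(t,3),(3,-t)\}$. Each set $\{t:b\in A(t)\}$ is an interval, so the level sets in [9, Proposition 2.10(i)] are convex. Moreover, $F$ is convex for the upper set less relation. For both relations its values are pairwise incomparable, and none is $K$-convex or $(-K)$-convex. $\square$

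We now apply Theorem 3.4 to scalarization. Suppose that $K$ is solid and $K\ne Y$. Fix $e\in\operatorname{int}K$ and consider the weak\* compact set
$$B^*=\{y^*\in Y^*:y^*\ge0\text{ on }K,\ y^*(e)=1\}.$$
Assume that $F$ is $K$-compact valued, and put $\sigma_x(y^*)=\inf y^*(F(x))$. For each $\varepsilon>0$ there is a finite set $E\subset F(x)$ with $F(x)\subset E-\varepsilon e+K$. Hence $\sigma_x$ is a uniform limit of continuous functions on $B^*$. For a Radon probability measure $\mu$ on $B^*$, define
$$L_\mu(x):=\int_{B^*}\sigma_x\,d\mu,$$
and let $\operatorname{Sol}(L_\mu,S)$ be the set of its minimizers on $S$.

**Theorem 3.7.** *Assume that $K\neq Y$ is solid, $S$ is compact, and $F$ is $K$-u.c., is $K$-compact valued and satisfies* (Q). *Suppose also that $F$ is strictly quasi $\le_K^l$-convexlike, or that case* (a) *of Theorem 3.4 does not occur. Then*
$$\operatorname{wMin}_l(F,S)=\bigcup_\mu\operatorname{Sol}(L_\mu,S).\tag{6}$$

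**Proof.** As the values are $K$-compact, $x_0$ is weak minimal if and only if no $x\in S$ satisfies $F(x)\ll_K^lF(x_0)$ [9, Lemma 2.15].

If $F(x)\ll_K^lF(x_0)$, then $K$-compactness gives $F(x_0)\subset F(x)+\varepsilon e+K$ for some $\varepsilon>0$. So $L_\mu(x)\le L_\mu(x_0)-\varepsilon$ for all $\mu$, and this proves the inclusion "$\supset$".

For the other inclusion, let $x_0$ be weak minimal. Suppose first that (b) holds. Then the set
$$\mathcal C=\{h\in C(B^*):h\ge\sigma_x\text{ for some }x\in S\}$$
is convex, because $F$ is convexlike.

Given $x\in S$, choose a minimal solution $x'$ with $A(x)\subset A(x')$. Some point $a\in F(x_0)$ lies outside the open set $A(x')+\operatorname{int}K$, which is convex by (b). Separation gives $y^*\in B^*$ with
$$\sigma_{x_0}(y^*)\le y^*(a)\le\sigma_{x'}(y^*)\le\sigma_x(y^*).$$
Thus $\mathcal C$ does not meet the open convex set $\{h:h<\sigma_{x_0}\text{ on }B^*\}$. A nonzero functional separating these sets and bounded below on $\mathcal C$ is positive. After normalization it is a probability measure $\mu$, and $x_0\in\operatorname{Sol}(L_\mu,S)$.

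It remains to treat a strictly quasi $\le_K^l$-convexlike map with a strong solution $\bar x$. If $x_0\ne\bar x$, then for some $x$ and $\lambda$ we have
$$F(x)\ll_K^l(1-\lambda)F(x_0)+\lambda F(\bar x)\le_K^lF(x_0),$$
a contradiction. So $x_0=\bar x$, and this point minimizes every $L_\mu$. $\square$

Passing to support functions is a standard device for convex values (see, for instance, [7]). The point of (6) is that no convexity of the values is assumed, although $L_\mu$ depends only on their convex hulls. In particular, under the assumptions of [9, Theorem 3.10] or [3, Theorem 3.1], the nonlinear scalarizations used there detect no solution that the linear ones miss.

## 4. Natural quasi convex maps along segments

We now locate the nonconvex values at all points, minimal or not. A map $F$ on a real interval is *decreasing* if $F(t')\le_K^lF(t)$ whenever $t\le t'$, and *increasing* if $F(t)\le_K^lF(t')$ whenever $t\le t'$.

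Convex maps and monotone maps are natural quasi convex (compare [9, Remarks 2.6(v) and 2.9(a)]). The next theorem shows that, on a segment, these two classes generate all the examples satisfying (U).

**Theorem 4.1.** *Assume that the $K$-closed valued map $F:[0,1]\rightrightarrows Y$ satisfies* (U). *Then $F$ is natural quasi $\le_K^l$-convex if and only if there exist $0\le\alpha\le\beta\le1$ such that:*

- (i) *$F$ is decreasing on $[0,\alpha]$ and increasing on $[\beta,1]$;*
- (ii) *if $\alpha<\beta$, there exist a continuous nondecreasing surjection $s:[\alpha,\beta]\to[0,1]$ and a $\le_K^l$-convex map $G:[0,1]\rightrightarrows Y$ with $F(t)\sim^lG(s(t))$ for all $t\in[\alpha,\beta]$.*

*When $\alpha<\beta$, all the values of $F$ on $[\alpha,\beta]$ are $K$-convex.*

**Proof.** Assume (i) and (ii), and let $t_1<t<t_2$. If $t\le\alpha$ or $t\ge\beta$, then $A_\lambda(t_1,t_2)\subset A(t)$ with $\lambda=0$ or $\lambda=1$. Otherwise, replace $t_1$ by $\max\{t_1,\alpha\}$ and $t_2$ by $\min\{t_2,\beta\}$. This enlarges $A(t_1)$ and $A(t_2)$, and the convexity of $G$ gives the required inclusion.

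Conversely, let $F$ be natural quasi $\le_K^l$-convex.

**Step 1.** *The monotone pieces.* For $b\in\bigcup_tA(t)$, the set $I_b=\{t:b\in A(t)\}$ is a nonempty closed interval by Lemma 2.3. Define
$$\alpha=\inf_b\,\max I_b,\qquad\beta=\sup_b\,\min I_b.$$
If $t\le t'\le\alpha$ and $b\in A(t)$, then $t'\in I_b$. So $F$ is decreasing on $[0,\alpha]$, and in the same way it is increasing on $[\beta,1]$. If $\beta\le\alpha$, we replace $\beta$ by $\alpha$ and the proof is complete. From now on, let $\alpha<\beta$.

**Step 2.** *Every $t\in(\alpha,\beta)$ is a minimal solution.* Suppose that $A(t)\subsetneq A(t')$. By symmetry we may assume that $t<t'$. Choose $b$ with $t_b:=\max I_b<t$, and $\lambda$ with $A_\lambda(t_b,t')\subset A(t)$. Then $\lambda<1$, because $A(t')\not\subset A(t)$. By (2),
$$g_b(t)\le\lambda g_b(t')\le\lambda g_b(t).$$
Hence $g_b(t)=0$, which contradicts $t\notin I_b$.

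It follows that any two of the sets $A(t)$, $t\in(\alpha,\beta)$, are equal or incomparable. If two of them are equal, then $A$ is constant between the corresponding points, since the intermediate sets contain them.

**Step 3.** *A parameter on finite sets.* Let $T\subset[\alpha,\beta]$ be a finite set containing $\alpha$ and $\beta$. We construct a nondecreasing function $s:T\to[0,1]$, with $s(\alpha)=0$ and $s(\beta)=1$, such that
$$A_\lambda(t',t'')\subset A(t)\quad\text{for}\quad\lambda=\frac{s(t)-s(t')}{s(t'')-s(t')},\tag{7}$$
whenever $t'\le t\le t''$ and $s(t')<s(t'')$.

By Step 2, the points of $T\cap(\alpha,\beta)$ with the same set $A(t)$ form a block of consecutive points. We give them the same value of $s$ and keep only one of them. So we may assume that $T=\{\alpha=t_0<\dots<t_n=\beta\}$ and that $A(t_1),\dots,A(t_{n-1})$ are pairwise incomparable.

For $0<j<n$, choose $\lambda_j$ with $A_{\lambda_j}(t_{j-1},t_{j+1})\subset A(t_j)$. By incomparability,
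$$\lambda_j=0\ \Rightarrow\ j=1,\qquad\lambda_j=1\ \Rightarrow\ j=n-1.\tag{8}$$
For $1\le i\le n$, put
$$\Delta_i=\prod_{0<j<i}(1-\lambda_j)\prod_{i\le j<n}\lambda_j.$$
The sum $\Delta$ of these numbers is positive: it equals $1$ if $n\le2$, and otherwise $\Delta_2>0$ by (8). Define $s(t_i)=s_i:=(\Delta_1+\dots+\Delta_i)/\Delta$. Since $\lambda_j\Delta_{j+1}=(1-\lambda_j)\Delta_j$, we have
$$s_j=(1-\lambda_j)s_{j-1}+\lambda_js_{j+1}.$$

To check (7), let $s_i<s_k$, $a\in A(t_i)$ and $a'\in A(t_k)$. For $i\le j\le k$, put
$$a_j=a+\frac{s_j-s_i}{s_k-s_i}(a'-a),\qquad d_j=g_{a_j}(t_j).$$
Then $d_i=d_k=0$, and (2) gives
$$d_j\le(1-\lambda_j)d_{j-1}+\lambda_jd_{j+1},\qquad i<j<k.$$
Suppose that $\max_jd_j>0$. Let $p\le q$ be the first and last indices at which this maximum is attained. The last inequality forces $\lambda_p=1$ and $\lambda_q=0$. By (8), $p=n-1\ge1=q$, so $p=q$, which is impossible. Hence all the $d_j$ vanish, and (7) holds.

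**Step 4.** *A parameter on $[\alpha,\beta]$.* For each finite $T$, consider the functions in $[0,1]^{[\alpha,\beta]}$ whose restriction to $T$ has the properties of Step 3. They form a nonempty set, which is closed in the product topology because each $A(t)$ is closed. These sets decrease as $T$ increases. By Tychonoff's theorem, there is a nondecreasing $s:[\alpha,\beta]\to[0,1]$ with $s(\alpha)=0$ and $s(\beta)=1$ that satisfies (7) on the whole interval.

This function is continuous. Indeed, let $\alpha\le t<\beta$, and choose $c$ with $t_c:=\min I_c\in(t,\beta]$. If $s(t_c)=s(t)$, right continuity at $t$ is clear. Otherwise, (7) and (2) give
$$g_c(\tau)\le\frac{s(t_c)-s(\tau)}{s(t_c)-s(t)}\,g_c(t),\qquad t<\tau<t_c.$$
Since $g_c(t)>0$, condition (U) implies that $s(\tau)\to s(t)$ as $\tau\downarrow t$. Left continuity is symmetric. In particular, $s$ is onto.

**Step 5.** *$A(t)$ depends only on $s(t)$.* Let $t>\alpha$, and choose $b$ with $t_b=\max I_b\in[\alpha,t)$. If $s(t)=0$, then (7) for the triple $(t_b,t,\beta)$ gives $A(t_b)\subset A(t)$. This is false because $b\notin A(t)$. Hence $s>0$ on $(\alpha,\beta]$, and similarly $s<1$ on $[\alpha,\beta)$.

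So, if $t<t'$ and $s(t)=s(t')$, the common value belongs to $(0,1)$. Then (7) for the triples $(t,t',\beta)$ and $(\alpha,t,t')$ gives $A(t)=A(t')$. Therefore $G(s(t)):=A(t)$ defines a map on $[0,1]$.

**Step 6.** *$G$ is $\le_K^l$-convex.* By (7), for $r\ne r'$ and $\lambda\in[0,1]$ we have
$$(1-\lambda)G(r)+\lambda G(r')\subset G((1-\lambda)r+\lambda r').\tag{9}$$
It remains to prove that each $G(r)$ is convex. Let $a,a'\in G(r)$ and $b=(1-\lambda)a+\lambda a'$. Choose $r'\ne r$ and $c\in G(r')$. For $\varepsilon\in(0,1)$, two applications of (9) give
$$(1-\lambda)a+\lambda\big((1-\varepsilon)a'+\varepsilon c\big)\in A(t_\varepsilon),\quad\text{where } s(t_\varepsilon)=r+\lambda\varepsilon(r'-r).$$
Let $\varepsilon\to0$ along a sequence for which $t_\varepsilon$ converges to some $t$. Then $s(t)=r$ and $g_b(t_\varepsilon)\to0$. By (U), $b\in A(t)=G(r)$. $\square$

**Corollary 4.2.** *Assume that $S$ is convex and $F$ satisfies* (U). *Then $F$ is natural quasi $\le_K^l$-convex if and only if both of the following hold:*

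- (i) *the map $x\mapsto\overline{\operatorname{co}}\,A(x)$ is natural quasi $\le_K^l$-convex;*
- (ii) *whenever $x\in[y,z]\subset S$ and $F(x)$ is not $K$-convex, one has $F(x)\le_K^lF(y)$ or $F(x)\le_K^lF(z)$.*

**Proof.** Let $F$ be natural quasi $\le_K^l$-convex. Taking closed convex hulls in $A_\lambda(y,z)\subset A(x)$ gives (i). By Theorem 4.1, a point of $[y,z]$ whose value is not $K$-convex lies in a monotone piece, and this gives (ii).

Conversely, (1) follows from (i) when $A(x)$ is convex, and from (ii) otherwise. $\square$

This corollary complements Proposition 2.8(i) in [9], which deals with $F(x)=f(x)+E$ for a $K$-convex set $E$. Let $f$ be continuous, and let $E$ be compact and not $K$-convex. Taking infima of positive functionals shows that $F(x)\le_K^lF(y)$ is equivalent to $f(y)-f(x)\in K$. Hence $F$ is natural quasi $\le_K^l$-convex if and only if $f$ is *properly quasi convex*, that is, $f(y)-f(x)\in K$ or $f(z)-f(x)\in K$ whenever $x\in[y,z]$.

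Up to $\sim^l$, the convex map $G$ of Theorem 4.1 takes only values of $F$, and it takes all the minimal ones. In two variables there may be no such map, on any convex set, even when $F$ is single-valued.

**Theorem 4.3.** *Let $K=\mathbb R^6_+$. There exist a closed disc $S\subset\mathbb R^2$ and a continuous strictly natural quasi $\le_K^l$-convex function $f:S\to\mathbb R^6$ with the following property. No function $G$ with convex components, defined on a convex subset $C$ of a real vector space, satisfies*
$$f(\operatorname{Min}_l(f,S))\subset G(C)\subset f(S).\tag{10}$$

**Proof.** Let $\rho$ be the hyperbolic distance in the Klein model on the open unit disc. We use the following facts (see [2, Chapters I.6, II.1 and II.2]). The geodesics are the chords, and $\rho(0,x)=\operatorname{artanh}|x|$. Along a geodesic parametrized by arc length, $\rho(p,\cdot)$ is convex and $\rho(p,\cdot)^2$ is strictly convex.

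Denote the hyperbolic midpoint by $m(x,y)$, so that $m(0,x)=x/(1+\sqrt{1-|x|^2})$. Let $S=\{x:|x|\le3/4\}$ and
$$p_1=0,\qquad p_2=(\tfrac12,\tfrac12),\qquad p_3=(\tfrac12,-\tfrac12),$$
$$p_4=m(p_1,p_2),\qquad p_5=m(p_1,p_3),\qquad p_6=m(p_2,p_3).$$
The reflection in the first axis is an isometry. Hence $p_6=(\frac12,0)$ and
$$m(p_4,p_5)=\Big(\frac1{2+\sqrt2},0\Big)\ne\Big(\frac1{2+\sqrt3},0\Big)=m(p_1,p_6).\tag{11}$$

For $\varepsilon\ge0$, define
$$f_\varepsilon(x)=\big(\rho(p_i,x)+\varepsilon\rho(0,x)^2\big)_{i=1}^6.$$
If $\varepsilon>0$, this function is strictly natural quasi $\le_K^l$-convex: for $x\in(y,z)$ take $\lambda=\rho(y,x)/\rho(y,z)$. Moreover, $\rho(0,\cdot)^2$ is Lipschitz for $\rho$ on $S$. So, for small $\varepsilon$, each $p_i$ is the unique minimizer of the $i$-th component, and therefore a minimal solution.

We claim that $f=f_\varepsilon$ has the required property for all small $\varepsilon>0$. Suppose instead that (10) can be satisfied along a sequence $\varepsilon\to0$. For each such $\varepsilon$ and $i=1,2,3$, put $x_i=p_i$ and choose $c_i\in C$ with $G(c_i)=f_\varepsilon(p_i)$. Choose $x_4,\dots,x_7\in S$ whose images under $f_\varepsilon$ are the values of $G$ at
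$$\frac{c_1+c_2}2,\qquad\frac{c_1+c_3}2,\qquad\frac{c_2+c_3}2,\qquad\frac{2c_1+c_2+c_3}4.$$
By the convexity of $G$, the componentwise inequality
$$2f_\varepsilon(x_k)\le f_\varepsilon(x_i)+f_\varepsilon(x_j)\tag{12}$$
holds for $(i,j,k)=(1,2,4),(1,3,5),(2,3,6),(4,5,7),(1,6,7)$. As $S$ is compact, passing to the limit gives points that satisfy (12) with $\varepsilon=0$.

Now, if $2f_0(x)\le f_0(p_i)+f_0(p_j)$, then $\rho(p_i,x)$ and $\rho(p_j,x)$ are both at most $\rho(p_i,p_j)/2$. This forces $x=m(p_i,p_j)$. The first three triples thus give $x_k=p_k$ for $k=4,5,6$. The last two give $m(p_4,p_5)=x_7=m(p_1,p_6)$, which contradicts (11). $\square$
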